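# $H_\infty$ Almost Output Synchronization of Heterogeneous Non-minimum-phase Agents: Internal Stability and the Communication Cost of a Scale-free Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when linear time-invariant protocols can achieve $H_\infty$ almost output synchronization with internal stability. The agents are linear, right-invertible and introspective, have no zeros on the imaginary axis, and are disturbed along their unstable zero directions. We show that the problem is solvable if and only if every non-minimum-phase agent is a root of the graph and different agents have independent unstable zero directions. For single-output agents, the second condition says that no unstable zero is shared. We give a scale-free protocol in which each agent knows only its own model and one common integer. For single-output networks with at most $\nu\ge1$ unstable zeros in total, it exchanges $\nu$ scalar protocol variables, and no scale-free design for this class can exchange fewer. If the graph and all models are known, one variable suffices.

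## 1 Introduction

The aim of $H_\infty$ almost synchronization is to make the gain from the disturbances to the disagreement in a multi-agent system (MAS) as small as desired. Designs for heterogeneous introspective agents appear in [2, 3]. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] gave a scale-free design, which uses no information about the graph and lets neighbors exchange protocol variables. Their precompensators, taken from [4], reduce each agent to a target model without invariant zeros. This hides unstable zero dynamics from the outputs, and internal stability is not among the requirements in [1].

Related work falls into three groups.

1. *Minimum-phase or identical agents.* The treatment of $H_\infty$ almost regulated synchronization of heterogeneous MAS in [5] assumes minimum phase, as do the recent adaptive designs in [6]. Solvability conditions for identical agents are given in [7].
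2. *Disturbances of known frequencies.* Here non-minimum-phase agents can be synchronized exactly [8].
3. *Structural obstructions.* Common unstable poles prevent internal stabilization by diffusive coupling [9], and standard high-order consensus laws lose stability in large networks [10].

In this paper we ask whether non-minimum-phase agents can be almost synchronized with internal stability, and how much a scale-free protocol must transmit to do so. An agent with a disturbed unstable zero cannot keep its output small. Synchronization, however, only requires the other outputs to move with it. One common output can stabilize the zero dynamics of several different agents, much as one cart can balance pendulums of different lengths.

Under the assumptions of Section 2, we obtain an exact solvability condition (Theorem 2) and a scale-free design that works whenever it holds (Theorem 1). We also determine how many variables a scale-free design must exchange (Theorem 3), and show that this cost comes from not knowing the graph (Theorem 4). We know of no earlier solvability condition or communication bound for this problem.

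Several tools are borrowed. Interpolation constraints at unstable zeros are classical [11], and so is the zero module [12]. Our network dynamics adapt the projection-consensus method for linear equations [13, 14]. The use of analytic functions that omit a ray comes from the gain margin problem [15].

### Notations and Background

We write $\mathbb C^+$ for the open right half plane and $|\cdot|$ for the Euclidean norm. A rational function is *stable* if it has no poles in the closed right half plane. The stable real rational functions, proper or not, form a principal ideal domain $\mathcal O$.

A directed graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian $L=[\ell_{ij}]$ has entries $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$. A *root* is a node with a path to every other node, and $\mathbb G^N$ is the set of graphs on $N$ nodes that have a root.

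We use the following standard facts about a graph in $\mathbb G^N$. The roots form a strongly connected subgraph that no edge enters. Zero is a simple eigenvalue of $L$, and the other eigenvalues lie in $\mathbb C^+$. The vector $\pi$ with $\pi^TL=0$ and $\pi^T\mathbf 1=1$ is positive at the roots and zero elsewhere.

## 2 Problem formulation

Consider $N\ge2$ agents
$$\dot x_i=A_ix_i+B_iu_i+E_i\omega_i,\qquad y_i=C_ix_i\in\mathbb R^p,\qquad z_i=C_i^zx_i. \tag{1}$$
Agent $i$ knows its local measurement $z_i$ and the network signals
$$\zeta_i=\sum_j\ell_{ij}y_j,\qquad \hat\zeta_i=\sum_j\ell_{ij}\xi_j .$$
As in [1], a protocol has the form
$$\begin{aligned}\dot x_{c_i}&=A_{c_i}x_{c_i}+B_{c_i}\zeta_i+C_{c_i}\hat\zeta_i+D_{c_i}z_i,\\ u_i&=E_{c_i}x_{c_i}+F_{c_i}\zeta_i+G_{c_i}\hat\zeta_i+H_{c_i}z_i,\qquad \xi_i=M_{c_i}x_{c_i}\in\mathbb R^m.\end{aligned}\tag{2}$$
We call $m$ the *number of channels*. Let $T_i$ be the closed-loop transfer matrix from $\omega=(\omega_1,\dots,\omega_N)$ to $y_i$, and let $T_{ij}$ be its block for $\omega_j$. Put
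$$\gamma=\max_{i,j}\|T_i-T_j\|_{H_\infty}.$$

**Assumption 1.** Each $(A_i,B_i)$ is stabilizable and each $(C_i^z,A_i)$ is detectable. Each $(C_i,A_i,B_i)$ is right-invertible and has no invariant zeros on the imaginary axis.

For $\lambda\in\mathbb C^+$, let $\mathcal Y_i(\lambda)$ be the space of complex row vectors $\beta$ for which some row vector $\alpha$ satisfies
$$\alpha(\lambda I-A_i)=\beta C_i,\qquad \alpha B_i=0. \tag{3}$$
These are the *zero directions* at $\lambda$. By stabilizability, $\beta$ determines $\alpha$. Put $r_i=\max_{\lambda\in\mathbb C^+}\dim\mathcal Y_i(\lambda)$. Agent $i$ is minimum-phase exactly when $r_i=0$.

**Assumption 2.** In (3), $\beta\ne0$ implies $\alpha E_i\ne0$.

This says that the disturbance excites the unstable zeros. It holds for $E_i=I$, and for generic $E_i$ with at least $r_i$ columns. We use it only for impossibility statements.

The two conditions that govern the problem are:

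- **(D)** For every $\lambda\in\mathbb C^+$, the subspaces $\mathcal Y_1(\lambda),\dots,\mathcal Y_N(\lambda)$ are linearly independent.
- **(R)** Every non-minimum-phase agent is a root.

For $p=1$, condition (D) says that no two agents share an unstable zero.

**Definition 1.** A protocol is *admissible* on a graph if the closed loop has no eigenvalue in $\mathbb C^+$, and if $y_i-y_j\to0$ for all $i,j$ and all initial states when $\omega=0$. A family of protocols indexed by $\varepsilon\in(0,\varepsilon^*]$, with fixed $m$, *almost synchronizes* the MAS on a graph if every member is admissible there and $\gamma\to0$ as $\varepsilon\to0$.

The matrices and the order of (2) may depend on $\varepsilon$ in any way. The stability requirement is deliberately weak, which strengthens the impossibility results. The designs in our theorems have Hurwitz closed loops.

**Problem 1.** Given the agents and a graph in $\mathbb G^N$, decide whether some family almost synchronizes the MAS. The design may use the graph and all the models.

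**Problem 2.** Given agents satisfying (D), find a *scale-free* family with as few channels as possible. Such a family does not depend on the graph, is admissible on every graph in $\mathbb G^N$ for every $\varepsilon$, and almost synchronizes on each of these graphs that satisfies (R).

A design is *universal* for a class of agent lists if it is scale-free for every list in the class, and each agent's protocol depends only on its own $(A_i,B_i,C_i,C_i^z)$. In particular, it does not depend on $N$.

## 3 Scale-free $H_\infty$ almost output synchronization

Choose $F_i$ and $H_i$ so that $A_i+B_iF_i$ and $A_i-H_iC_i^z$ are Hurwitz, and set
$$P_i(s)=C_i(sI-A_i-B_iF_i)^{-1}B_i .$$
The left kernel of $P_i(\lambda)$ is $\mathcal Y_i(\lambda)$ for $\lambda\in\mathbb C^+$, and is zero for imaginary $\lambda$.

Let $\mathcal M_i\subseteq\mathcal O^p$ be the module generated by the columns of $P_i$, and put
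$$\mathcal Z_i=\mathcal O^p/\mathcal M_i,\qquad \mathcal Z=\mathcal Z_1\oplus\dots\oplus\mathcal Z_N .$$
By the Smith form of $P_i$, the module $\mathcal Z_i$ has $r_i$ generators. Its real dimension $\nu_i$ is the number of unstable zeros of agent $i$, counted with multiplicity. Put $\nu=\sum_i\nu_i$.

**Lemma 1.** *Under Assumption 1 and (D), with $\kappa=\max(1,\nu)$, every element of $\mathcal Z$ is the image of a vector $\sum_{k<\kappa}(s+1)^{-k}c_k$ with $c_k\in\mathbb R^p$.*

*Proof.* By (D), the matrix $(\mathbf 1\otimes I_p,\ \operatorname{diag}\{P_i\})$ has full row rank throughout the closed right half plane. It therefore has a right inverse over $\mathcal O$, so the natural map $\mathcal O^p\to\mathcal Z$ is onto.

Multiplication by $(s+1)^{-1}$ is an invertible linear map on the $\nu$-dimensional space $\mathcal Z$. Every element of $\mathcal O$ acts as a rational function of this map. By Cayley–Hamilton, it acts as a polynomial in this map of degree less than $\kappa$. ∎

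The least $\kappa\ge1$ for which the conclusion of Lemma 1 holds is called the *index* of the agent list. It is at most $\max(1,\nu)$, with equality if $p=1$. The design has three steps.

**Step I: choosing a frame.** A *frame* is a pair of proper stable matrices $\Phi$ and $J$, of sizes $p\times m$ and $m\times p$, with $\Phi J=I_p$. It gives each agent the real subspace
$$\mathcal K_i=\{c\in\mathbb R^m:\ \Phi c\in\mathcal M_i\}.$$
The frame is *complete* if any translates $g_1+\mathcal K_1,\dots,g_N+\mathcal K_N$ have a common point. Our main example has $m=p\kappa$:
$$\Phi=\begin{pmatrix}I_p&\dfrac{I_p}{s+1}&\cdots&\dfrac{I_p}{(s+1)^{\kappa-1}}\end{pmatrix},\qquad J=\begin{pmatrix}I_p&0&\cdots&0\end{pmatrix}^T. \tag{4}$$
It is complete for every list that satisfies (D) and has index at most $\kappa$. Indeed, for such a list there is a $c$ with $\Phi c\equiv\Phi g_i$ modulo $\mathcal M_i$ for all $i$.

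**Step II: designing precompensators.** Agent $i$ runs an observer and a disturbance-free model of itself:
$$\begin{aligned}\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+H_i(z_i-C_i^z\hat x_i),& u_i&=F_i\hat x_i+v_i,\\ \dot{\tilde x}_i&=(A_i+B_iF_i)\tilde x_i+B_iv_i,&\tilde y_i&=C_i\tilde x_i .\end{aligned}\tag{5}$$
Let the columns of $U_i$ be an orthonormal basis of $\mathcal K_i$. By the definition of $\mathcal K_i$, there is a stable $V_i$ with $P_iV_i=\Phi U_i$. Choose an integer $\rho_i\ge0$ such that $s^{-\rho_i}V_i$ is proper, and put $f_i=(1+\varepsilon s)^{-\rho_i}$.

**Step III: designing the collaborative protocol.** Using Hurwitz realizations of the filters, set
$$\boxed{\ \begin{aligned}\dot\chi_i&=-\chi_i-\varepsilon^{-1}U_i^T\big(\hat\zeta_i+J(s)\zeta_i\big),\\ \xi_i&=U_i\chi_i-J(s)\tilde y_i,\\ v_i&=f_i(s)V_i(s)\chi_i .\end{aligned}\ }\tag{6}$$
Together, (5) and (6) have the form (2). If $\mathcal K_i=0$, then $\chi_i$ is absent.

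**Theorem 1.** *Let Assumption 1 hold, with arbitrary $E_i$, and apply (5), (6) with any frame.*

1. *The closed loop is Hurwitz for every $N$, every directed graph and every $\varepsilon>0$.*
2. *If the frame is complete and the graph lies in $\mathbb G^N$ and satisfies (R), then $\gamma\le\gamma_0\varepsilon$ for all $\varepsilon>0$. The constant $\gamma_0$ depends on the agents, the design and the graph.*

*In particular, the frame (4) gives a universal design with $p\kappa$ channels for the lists that satisfy (D) and have index at most $\kappa$.*

*Proof.* 1) *Closed loop.* The errors $x_i-\hat x_i$ and $x_i-\tilde x_i$ obey a triangular system with diagonal blocks $A_i-H_iC_i^z$ and $A_i+B_iF_i$, driven by $\omega_i$ alone. Hence
$$d_i:=y_i-\tilde y_i=D_i(s)\omega_i,$$
where $D_i$ is stable, strictly proper and independent of $\varepsilon$. With $g_i=Jd_i$, we have
$$\hat\zeta_i+J\zeta_i=\sum_j\ell_{ij}(U_j\chi_j+g_j).$$
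Put $U=\operatorname{diag}\{U_i\}$, $\Lambda=U^T(L\otimes I_m)U$ and $\sigma=\varepsilon(s+1)$. Stacking the agents gives
$$(\sigma I+\Lambda)\chi=-U^T(L\otimes I_m)g. \tag{7}$$

2) *Spectrum and kernel of $\Lambda$.* Take $\ell>\max_i\ell_{ii}$. The matrix $I-\Lambda/\ell$ has diagonal blocks $(1-\ell_{ii}/\ell)I$ and off-diagonal blocks $(a_{ij}/\ell)U_i^TU_j$. It is therefore nonexpansive in the norm $\max_i|\chi_i|$. So the nonzero eigenvalues of $\Lambda$ lie in $\mathbb C^+$, and the eigenvalue zero, if present, is semisimple. If $\Pi$ is the spectral projection onto $\ker\Lambda$, then
$$\sigma(\sigma I+\Lambda)^{-1}=\Pi+\sigma\Omega(\sigma), \tag{8}$$
where $\Omega$ is stable and strictly proper in $\sigma$.

Under the hypotheses of part 2, we claim that
$$U\ker\Lambda\subseteq\mathbf 1\otimes\mathbb R^m. \tag{9}$$
Let $\Lambda\chi=0$ and $\eta_i=U_i\chi_i$. Then $\ell_{ii}|\eta_i|^2=\sum_ja_{ij}\eta_i^T\eta_j$. At a root where $|\eta_i|$ is largest among the roots, this forces $\eta_j=\eta_i$ whenever $a_{ij}>0$. By strong connectivity, $\eta$ is constant on the roots. Any other agent is minimum-phase, so its $U_i$ is square and $\sum_j\ell_{ij}\eta_j=0$. Thus $(L\otimes I_m)\eta=0$, which proves (9).

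3) *Internal stability.* Use the same realization of $J$ in all the filters, with states $\phi_i$ for the input $\tilde y_i$ and $\phi_i'$ for the input $\zeta_i$. Then $\phi_i'-\sum_j\ell_{ij}\phi_j$ is the state of that realization driven by $\sum_j\ell_{ij}d_j$. The equation for $\chi$ involves these filter states only through this difference.

Order the coordinates as follows: the errors of step 1, these differences, $\chi$, the states of $f_iV_i$, the $\tilde x_i$, and the $\phi_i$. The closed loop is then block triangular. The block for $\chi$ is $-I-\Lambda/\varepsilon$, which is Hurwitz by step 2. The other blocks are Hurwitz by construction. This proves part 1.

4) *Disturbance attenuation.* Completeness gives constant matrices $Q$ and $\Gamma$ such that
$$g=\mathbf 1\otimes Qg-U\Gamma g\qquad\text{for all }g\in\mathbb R^{Nm}.$$
The right side of (7) therefore equals $\Lambda\Gamma g$. By (8),
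$$\chi=(I-\Pi-\sigma\Omega)\Gamma g,\qquad U\chi+g=\mathbf 1\otimes Qg-U\Pi\Gamma g-\sigma U\Omega\Gamma g. \tag{10}$$
Since $\tilde y_i=f_i\Phi U_i\chi_i$ and $d_i=\Phi g_i$,
$$y_i=\Phi(U_i\chi_i+g_i)+(f_i-1)\Phi U_i\chi_i. \tag{11}$$
By (9), the terms $\mathbf 1\otimes Qg$ and $U\Pi\Gamma g$ cancel from $y_i-y_j$.

On the imaginary axis, $|\sigma|=\varepsilon|s+1|$ and $|f_i-1|\le\rho_i\varepsilon|s|$. The matrices $\Phi$, $\Omega$, $\sigma\Omega$ and $(s+1)JD_i$ are bounded there, uniformly in $\varepsilon$. Each remaining term of (10) and (11) thus has $H_\infty$ norm $O(\varepsilon)$. ∎

**Remark 1.** Without disturbances, this closed loop synchronizes at zero. Persistent trajectories can be added as in [16]. Given $(C_d,A_d)$ with imaginary eigenvalues, run $\dot\psi_i=A_d\psi_i-\sum_j\ell_{ij}\psi_j$ over $\dim\psi_i$ extra channels. Add $\Gamma_i\psi_i$ to $v_i$, where
$$X_iA_d=(A_i+B_iF_i)X_i+B_i\Gamma_i,\qquad C_iX_i=C_d .$$
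Assumption 1 makes these equations solvable. The outputs then converge to a common trajectory of $(C_d,A_d)$, and the disturbance response is unchanged.

The next theorem shows that no protocol can handle more networks.

**Theorem 2.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if (D) and (R) hold.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, (1) and (3) give
$$(s-\lambda)\,\alpha x_i=\alpha E_i\omega_i-\beta y_i. \tag{12}$$
For an admissible protocol, all closed-loop transfer matrices are analytic at $\lambda$. Evaluating (12) there gives
$$\beta T_{ii}(\lambda)=\alpha E_i,\qquad \beta T_{ij}(\lambda)=0\quad(j\ne i). \tag{13}$$
The maximum principle also gives $\|T_i(\lambda)-T_j(\lambda)\|\le\gamma$.

Suppose that a non-minimum-phase agent $i$ is not a root, and let $j$ be a root. There is no path from $i$ to $j$, so $T_{ji}=0$. For a nonzero zero direction $\beta$ of agent $i$, (13) yields
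$$\gamma\ge|\alpha E_i|/|\beta|>0 .$$

Suppose instead that $\sum_i\beta_i=0$, where the $\beta_i\in\mathcal Y_i(\lambda)$ are not all zero. Then
$$\sum_i\beta_i\big(T_i(\lambda)-T_1(\lambda)\big)=(\alpha_1E_1,\dots,\alpha_NE_N),$$
and hence
$$\gamma\ge\frac{\big(\sum_i|\alpha_iE_i|^2\big)^{1/2}}{\sum_i|\beta_i|}>0 .$$
Neither bound depends on the protocol. ∎

**Remark 2.** Identical non-minimum-phase agents violate (D), so heterogeneity is essential. Regulated synchronization behaves differently. A reference signal does not depend on $\omega$, so (13) bounds the regulation gain below by $|\alpha E_i|/|\beta|$. Under Assumption 2, one non-minimum-phase agent thus rules out an internally stable solution of the regulated problem of [1].

## 4 Communication cost of scale-free synchronization

Put $r=\sum_ir_i$. For $p=1$, this is the number of non-minimum-phase agents.

**Theorem 3.** *Consider agent lists that satisfy Assumptions 1 and 2 and condition (D).*

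1. *For each list, every scale-free family has $m\ge r-p$, even if it is designed with knowledge of all the models.*
2. *For each list, there is a scale-free family with $m=r+p$.*
3. *The least number of channels of a universal design for the lists of index at most $\kappa$ is exactly $p\kappa$.*

For the lower bounds, we show that the closed-loop characteristic polynomial, viewed as a polynomial in the edge weights, must have large degree. Each unstable zero gives information at a different point of $\mathbb C^+$. The following lemma moves this information to one common point.

**Lemma 2.** *Let $M(s)$ be an $n\times n$ rational matrix without poles in $\mathbb C^+$. Suppose that $\det(I+\tau M(s))\ne0$ for all $s\in\mathbb C^+$ and $\tau\ge0$. Order its eigenvalues so that $|\mu_1(s)|\ge\dots\ge|\mu_n(s)|$.*

1. *The number $\delta$ of nonzero eigenvalues is constant on $\mathbb C^+$. Their product is a rational function that vanishes at infinity to order at most $2\delta$.*
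2. *For $s,s'\in\mathbb C^+$, there is a constant $c$, depending only on $s,s',n$, such that $|\mu_k(s)|\le c\,|\mu_k(s')|$ for all $k$.*

*Proof.* Write $\det(I+\tau M(s))=\sum_{k\le\delta}b_k(s)\tau^k$ with $b_\delta\not\equiv0$. The case $\delta=0$ is trivial. As $\tau\to+\infty$, the zero-free functions $\tau^{-\delta}\det(I+\tau M)$ converge to $b_\delta$, locally uniformly on $\mathbb C^+$. By Hurwitz's theorem, $b_\delta$ has no zeros in $\mathbb C^+$. So there are exactly $\delta$ nonzero eigenvalues at each point. Their product is $b_\delta$, and by hypothesis they lie in $\mathbb C\setminus(-\infty,0]$.

If $h$ is analytic on this slit plane, then $\sum_{k\le\delta}h(\mu_k(s))$ is analytic in $s$, by the residue formula. The principal logarithm thus gives an analytic logarithm of $b_\delta$ with imaginary part in $(-\delta\pi,\delta\pi)$. A zero of order $k$ at infinity changes the argument by nearly $k\pi$ along a large semicircle. Hence $k\le2\delta$.

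Next, let $h_k(s)$ be the $k$-th elementary symmetric function of the principal roots $\mu_j(s)^{1/(4n)}$, $j\le\delta$. It is analytic by Newton's identities. Each of its terms has argument in $(-\pi/4,\pi/4)$, so for $1\le k\le\delta$,
$$2^{-1/2}|\mu_1\cdots\mu_k|^{1/(4n)}\le\operatorname{Re}h_k\le2^n|\mu_1\cdots\mu_k|^{1/(4n)}.$$
Apply Harnack's inequality to the positive harmonic function $\operatorname{Re}h_k$. It shows that the values of $|\mu_1\cdots\mu_k|$ at $s$ and $s'$ are comparable, with constants depending only on $s,s',n$. Dividing consecutive products proves part 2. ∎

*Proof of Theorem 3.* 1) *A star with unknown weights.* Fix a scale-free family. Take agent 1 as a hub, with $a_{i1}=1$ and $a_{1i}=t_i\ge0$ for $i\ge2$, and no other edges. This graph belongs to $\mathbb G^N$. It satisfies (R) when all $t_i>0$.

Put $n=p+m$ and $\eta_i=(y_i,\xi_i)\in\mathbb R^n$. For $\omega_1=0$, the closed loop reads
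$$\eta_1=G\sum_{i\ge2}t_i(\eta_1-\eta_i),\qquad \eta_1-\eta_i=S_i\eta_1-R_i\omega_i. \tag{14}$$
Here $G$ is the strictly proper transfer matrix of the controlled hub from $(\zeta_1,\hat\zeta_1)$ to $\eta_1$. The proper matrices $S_i$ and $R_i$ describe agent $i$ with its protocol and its incoming edge. All of them depend on $\varepsilon$ but not on $t$.

At $t=0$, the closed loop is block triangular with these subsystems on its diagonal. So none of them has an eigenvalue in $\mathbb C^+$. The function
$$\Delta_\varepsilon(s,t)=\det\Big(I-G(s)\sum_{i\ge2}t_iS_i(s)\Big)$$
is the quotient of the closed-loop characteristic polynomials at $t$ and at $0$. Admissibility implies that it has no zeros with $s\in\mathbb C^+$ and $t\ge0$.

2) *An upper bound on the degree.* Let $\delta_\varepsilon$ be the total degree of the polynomial $\Delta_\varepsilon(1,\cdot)$. Choose $t>0$ at which its highest homogeneous part is nonzero, and apply Lemma 2 to $M=-G\sum t_iS_i$. This matrix has $\delta_\varepsilon$ nonzero eigenvalues at every point of $\mathbb C^+$.

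Choose $\lambda$ with $\dim\mathcal Y_1(\lambda)=r_1$. Identity (12), applied to the hub alone, gives $(\beta,0)G(\lambda)=0$ for all $\beta\in\mathcal Y_1(\lambda)$. Therefore
$$\delta_\varepsilon\le\operatorname{rank}G(\lambda)\le m+p-r_1. \tag{15}$$

3) *A lower bound on the degree.* Divide $\Delta_\varepsilon(1,\cdot)$ by the norm of its coefficient vector. Along some sequence $\varepsilon\to0$, the result converges to a nonzero polynomial $\Delta_*$. We claim that
$$\prod_{i\ge2}t_i^{r_i}\ \text{ divides }\ \Delta_* . \tag{16}$$

Fix $i\ge2$ with $r_i\ge1$, fix positive $t_j$ for $j\ne i$, and write $\tau=t_i$. The matrix $\Xi=I-G\sum_{j\ne i}t_jS_j$ is invertible on $\mathbb C^+$. With $M=-\Xi^{-1}GS_i$, we have
$$\Delta_\varepsilon=\det\Xi\cdot\det(I+\tau M),$$
so Lemma 2 applies to $M$. By (14),
$$T_{1i}=-\tau\,(I_p,0)\,(I+\tau M)^{-1}\Xi^{-1}GR_i .$$

Choose $\lambda$ with $\dim\mathcal Y_i(\lambda)=r_i$. Let the rows of $\mathsf B$ be a basis of this space, and let $\mathsf A$ consist of the corresponding rows $\alpha$. By Assumption 2, $\mathsf AE_i$ has a right inverse $\mathsf R$. By (13) and almost synchronization, for every fixed $\tau>0$,
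$$W_\varepsilon(\tau):=\mathsf B\,T_{1i}(\lambda)\,\mathsf R\longrightarrow I_{r_i}.$$
This matrix has the form $\tau X(I+\tau M(\lambda))^{-1}X'$, with $X$ and $X'$ independent of $\tau$. Consequently
$$\det(I+\tau M(\lambda))\det W_\varepsilon(\tau)=\tau^{r_i}\det\begin{pmatrix}I+\tau M(\lambda)&X'\\-X&0\end{pmatrix}. \tag{17}$$

For $s\in\{1,\lambda\}$, consider
$$q_s(\tau)=\prod_{k=1}^n\frac{1+\tau\mu_k(s)}{1+|\mu_k(s)|},$$
where the $\mu_k$ are the eigenvalues of $M$. Pass to a subsequence along which every factor converges. Each limiting factor is a nonzero polynomial of degree at most one. It vanishes at $\tau=0$ exactly when $|\mu_k(s)|\to\infty$. By Lemma 2, the nonzero limits $q_1^*$ and $q_\lambda^*$ therefore vanish to the same order at $\tau=0$.

By (17), $q_\lambda\det W_\varepsilon$ is a polynomial of bounded degree that is divisible by $\tau^{r_i}$. It converges to $q_\lambda^*$ at every $\tau>0$, and hence coefficientwise. So $\tau^{r_i}$ divides $q_\lambda^*$, and therefore also $q_1^*$.

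As a function of $\tau$, the polynomial $\Delta_*$ is a scalar multiple of $q_1^*$, possibly zero. Its coefficients of $t_i^0,\dots,t_i^{r_i-1}$ thus vanish for all positive values of the other weights, and so they vanish identically. This proves (16).

Combining (15) and (16) gives $r-r_1\le m+p-r_1$, which is part 1.

4) *The exact universal bound.* Theorem 1 shows that $p\kappa$ channels suffice. For the converse, put $\rho=p\kappa+p+1$. Take $N=\kappa+1$ and minimal realizations of
$$\frac{1}{(s+1)^{\rho}}I_p\quad\text{for the hub},\qquad \frac{s-i}{(s+1)^2}I_p\quad\text{for }i=2,\dots,\kappa+1,$$
with $E_i=I$ and $z_i=x_i$. This list satisfies the assumptions and (D), and it has index $\kappa$ by the Vandermonde determinant. Since $r_i=p$ for $i\ge2$, (16) shows that $\delta_\varepsilon\ge p\kappa$ for some $\varepsilon$.

Suppose that $m<p\kappa$, so that $\delta_\varepsilon>m$. In the matrix $M$ of step 2, the first $p$ rows are $O(s^{-\rho})$ at infinity and the other $m$ rows are $O(s^{-1})$. The product of its nonzero eigenvalues is the sum of its principal minors of order $\delta_\varepsilon$. Each such minor uses at least one of the first $p$ rows. Lemma 2 gives $\rho+\delta_\varepsilon-1\le2\delta_\varepsilon$. Hence
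$$\rho\le\delta_\varepsilon+1\le m+p+1\le p\kappa+p,$$
a contradiction. This proves part 3.

5) *A frame for a given list.* By Lemma 1, there are proper stable $p\times r_i$ matrices $\Phi_i$ whose columns generate $\mathcal Z_i$ and lie in $\mathcal M_j$ for all $j\ne i$. There are then stable $J_i$ such that the columns of $I-\Phi_iJ_i$ lie in $\mathcal M_i$. As in the proof of Lemma 1, the entries of $J_i$ can be taken to be polynomials in $(s+1)^{-1}$.

The columns of $\Phi_0=I-\sum_i\Phi_iJ_i$ lie in every $\mathcal M_i$. Put
$$\Phi=(\Phi_0,\Phi_1,\dots,\Phi_N),\qquad J=(I_p,J_1^T,\dots,J_N^T)^T .$$
This is a frame with $m=r+p$. The space $\mathcal K_i$ contains every $c=(c_0,\dots,c_N)$ with $c_i=0$, so the frame is complete. Theorem 1 now gives part 2. ∎

The growth of $m$ with $r$ disappears when the graph is known.

**Theorem 4.** *Let Assumption 1 and (D) hold, and fix a graph in $\mathbb G^N$ that satisfies (R). There is a family with $m=p$, designed from this graph and all the models, that has a Hurwitz closed loop for small $\varepsilon$ and achieves $\gamma=O(\varepsilon)$.*

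*Proof.* 1) *Design.* In a real basis of $\mathcal Z_i$, let $Z_i$ represent multiplication by $s$, and let $Y_i$ represent the natural map $\mathbb R^p\to\mathcal Z_i$. Put $Z=\operatorname{diag}\{Z_i\}$, and stack the $Y_i$ into $Y$. Lemma 1 shows that $(Z,Y)$ is controllable. Choose $K=(K_1,\dots,K_N)$ and $\bar K_i$ so that $Z+YK$ and all $Z_i+Y_i\bar K_i$ are Hurwitz. The stable matrix
$$\Theta_i=I+\bar K_i(sI-Z_i-Y_i\bar K_i)^{-1}Y_i$$
satisfies
$$Y_i\Theta_i=(sI-Z_i)(sI-Z_i-Y_i\bar K_i)^{-1}Y_i .$$
The map $\mathcal O^{\nu_i}\to\mathcal Z_i$ defined by the basis annihilates the columns of $sI-Z_i$. It sends $Y_ih$ to the class of $h$ for each $h\in\mathcal O^p$. So the columns of $\Theta_i$ lie in $\mathcal M_i$, and $P_iV_i=\Theta_i$ for some stable $V_i$.

With $f_i$ chosen as in Step II, use (5) together with
$$\begin{aligned}\dot\theta_i&=Z_i\theta_i+Y_ie_i,& e_i&=\chi_i+k_i,\qquad k_i=K_i\theta_i/\pi_i,\\ \dot\chi_i&=-\chi_i-\varepsilon^{-1}(\hat\zeta_i+\zeta_i),&\xi_i&=e_i-\tilde y_i,\\ v_i&=f_iV_i\,(e_i-\bar K_i\theta_i).\end{aligned}$$
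A minimum-phase agent has no $\theta_i$, and for it $k_i=0$ and $\Theta_i=I$. The other agents have $\pi_i>0$ by (R). By construction, $\tilde y_i=f_ie_i$.

2) *Analysis.* Apply (8) with $\Lambda=L\otimes I_p$ and $\Pi=\mathbf 1\pi^T\otimes I_p$. This gives
$$e+d=(\Pi+\sigma\Omega)(k+d),$$
and hence
$$\dot\theta=(Z+YK)\theta+\operatorname{diag}\{Y_i\}\big[\sigma\Omega k+(\Pi+\sigma\Omega-I)d\big].$$
Since $(s+1)(sI-Z-YK)^{-1}$ is bounded in the right half plane, the loop through $\sigma\Omega$ has gain $O(\varepsilon)$. By the small gain theorem, the $(\theta,\chi)$ subsystem is Hurwitz for small $\varepsilon$. The transfer matrices from $\omega$ to $(s+1)k$ and $(s+1)e$ are then uniformly bounded. The remaining states are in cascade, as in Theorem 1.

Finally, $y_i=(e_i+d_i)+(f_i-1)e_i$. The term $\Pi(k+d)$ is common to all agents, and the other terms are $O(\varepsilon)$. ∎

## 5 Illustrative example

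Consider two agents with $\lambda_i>0$:
$$\dot x_{i1}=\lambda_ix_{i1}-x_{i2}+\omega_i,\qquad \dot x_{i2}=x_{i1}+u_i,\qquad y_i=z_i=x_{i2}.$$
Agent $i$ has the unstable zero $\lambda_i$, with $\beta=1$ and $\alpha E_i=1$.

**Case 1: equal zeros.** By (13), $(T_1-T_2)(\lambda_1)=(1,-1)$. Every admissible protocol therefore has $\gamma\ge\sqrt2$.

**Case 2: distinct zeros.** Choose $F_i$ so that $P_i=(s-\lambda_i)/(s+1)^2$, and use (4) with $\kappa=2$. With $n_i=\sqrt{1+(1+\lambda_i)^2}$, the design gives
$$U_i=\frac1{n_i}\begin{pmatrix}1\\-1-\lambda_i\end{pmatrix},\qquad v_i=\frac{s+1}{n_i(1+\varepsilon s)}\,\chi_i .$$
Neither agent uses the other's zero. Any number of minimum-phase agents satisfying Assumption 1 may join, on any graph in which agents 1 and 2 are roots. For $\lambda_1=1$ and $\lambda_2=2$, equations (10) and (11) show that every output is within $O(\varepsilon)$, in $H_\infty$ norm, of
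$$\bar y=\frac{2(2-s)}{s+1}\,d_1+\frac{3(s-1)}{s+1}\,d_2 .$$

The common output itself cannot be made small. For any admissible protocol, (13) gives $T_{12}(\lambda_1)=0$ and $|T_{12}(\lambda_2)-1|\le\gamma$. The Schwarz lemma then yields
$$\|T_{12}\|_{H_\infty}\ge(1-\gamma)\,\frac{\lambda_1+\lambda_2}{|\lambda_1-\lambda_2|}.$$
Nearly equal zeros thus allow accurate synchronization only with a large common motion.
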